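# A MIDPOINT PROOF OF THE CONVERGENCE RATE OF ROBUST FISTA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robust FISTA-like algorithm of Florea and Vorobyov minimizes the sum of two convex functions, one with a Lipschitz gradient and the other with a computable proximal operator. We give a short, self-contained proof of its $\mathcal O(1/k^2)$ rate. The line search test is read as a bound on the new objective value by an affine minorant of the objective, evaluated at the *midpoint* of the step. One line of affine algebra and a telescoping sum then give the main estimate. The published closed-form rate follows when the initial Lipschitz estimate is not too large. Otherwise that rate can fail, and we prove it with a logarithmic delay. Our proof has fewer steps than the shortest earlier one we know, although it sums the same basic inequalities as the original. We show that, within a specified class of such sums, no other choice proves the main estimate.

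***Index Terms***— FISTA, line search, affine minorant, proof simplification

## 1. INTRODUCTION

Many estimation problems in signal processing combine a smooth data term with a non-smooth penalty, and take the form

$$\min_{x\in\mathbb R^n} F(x)=f(x)+\Psi(x). \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex and its gradient is Lipschitz with constant $L_f>0$. The function $\Psi$ is proper and convex, and its proximal operator is well defined. A convex constraint is imposed by setting $\Psi=+\infty$ outside the feasible set. We assume that a minimizer $x^*$ exists and write $F^*=F(x^*)$. All norms are Euclidean.

Florea and Vorobyov [1] solve (1) with a variant of FISTA [2] in which the estimate of $L_f$ moves in both directions (see also the earlier method of [3]). The estimate starts at $L_0>0$. It is multiplied by $\gamma_d\in(0,1)$ at the start of each iteration and by $\gamma_u>1$ at each backtrack. Their main result consists of the bound

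$$F(x_k)-F^*\le\frac{\|x_0-x^*\|^2}{2T_k},\qquad k\ge1, \tag{2}$$

where $T_k$ is a weight accumulated by the algorithm, and of its closed form

$$F(x_k)-F^*\le\frac{2\gamma_uL_f}{(k+1)^2}\|x_0-x^*\|^2,\qquad k\ge1. \tag{3}$$

The passage from (2) to (3) in [1] tacitly requires $\gamma_dL_0\le\gamma_uL_f$.

The short proofs of such bounds follow two routes. The first, taken in [1, 2], derives a descent inequality containing a squared norm and an inner product. It applies this inequality at two points, adds the results with suitable weights, and completes a square. The second route, found in [4, 5] and used for two-way backtracking in [6], is the shortest we know. It derives a descent inequality containing two squared distances and applies it at an auxiliary point between the current iterate and $x^*$. Jensen's inequality and a rescaling of both distances finish the step. For smooth problems, this argument can also be presented as gradient descent in moving coordinates, as reported in [7, Section 4.5].

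In this work, we absorb the quadratic term of the line search test at the outset, by evaluating an affine minorant of $F$ half a step away from the new iterate. No squared norm then has to be carried through the coupling of the sequences, and no value of $F$ at an auxiliary point has to be estimated. We prove (2) for all parameter values and (3) whenever $\gamma_dL_0\le\gamma_uL_f$. For larger $L_0$, we give a counterexample to (3) and a corrected bound.

Most ingredients are known. Minorants of this kind come from Nesterov's gradient mapping [8] and are used in [9, 10]. Pairing a short and a long step in the same direction is the linear coupling viewpoint of [11]. The square root estimate for $T_k$ is standard [6, 8, 12]. What we have not seen elsewhere is the organization of the proof around the two midpoints, and the uniqueness statement in Section 4.

## 2. ROBUST FISTA AND ITS UPDATE RULES

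Algorithm 1 restates the method of [1], with iterations numbered from $1$. It uses the quadratic model

$$U_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\frac{L_k}{2}\|x-y_k\|^2 .$$

---

**Algorithm 1** The robust FISTA-like algorithm of [1]

Given $x_0\in\mathbb R^n$, set $z_0=x_0$ and $T_0=0$. For $k=1,2,\dots$:

1. Set $L_k=\gamma_dL_{k-1}$.
2. Compute $t_k>0$, $T_k$, $y_k$ and $x_k$ from
$$T_k=T_{k-1}+t_k=L_kt_k^2, \tag{4}$$
$$T_ky_k=T_{k-1}x_{k-1}+t_kz_{k-1}, \tag{5}$$
$$x_k=\arg\min_x\,\big(U_k(x)+\Psi(x)\big). \tag{6}$$
3. If the test $f(x_k)\le U_k(x_k)$ fails, multiply $L_k$ by $\gamma_u$ and return to step 2.
4. Set $z_k=z_{k-1}+t_kL_k(x_k-y_k)$.

---

The test succeeds whenever $L_k\ge L_f$, because

$$f(y+d)-f(y)-\langle\nabla f(y),d\rangle=\int_0^1\langle\nabla f(y+sd)-\nabla f(y),d\rangle\,ds\le\frac{L_f}{2}\|d\|^2 .$$

Hence every search ends, either at its first trial value $\gamma_dL_{k-1}$ or at a value below $\gamma_uL_f$. By induction, the accepted estimates satisfy

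$$L_k\le\max\{\gamma_d^kL_0,\ \gamma_uL_f\}. \tag{7}$$

From now on, all symbols refer to accepted values. Since $F(x_0)$ may be infinite, we read $T_0F(x_0)$ as $0$.

## 3. CONVERGENCE ANALYSIS

Let $g_k=L_k(y_k-x_k)$. Iteration $k$ takes two steps along $-g_k$, namely $x_k=y_k-g_k/L_k$ and $z_k=z_{k-1}-t_kg_k$. Denote their midpoints by

$$\bar y_k=\tfrac12(y_k+x_k),\qquad \bar z_k=\tfrac12(z_{k-1}+z_k).$$

By (4), $T_kg_k/(2L_k)=t_k^2g_k/2$. Subtracting this vector from both sides of (5) gives

$$T_k\bar y_k=T_{k-1}x_{k-1}+t_k\bar z_k. \tag{8}$$

The optimality condition for (6) says that $-\nabla U_k(x_k)=g_k-\nabla f(y_k)$ is a subgradient of $\Psi$ at $x_k$.¹ We add the corresponding supporting plane of $\Psi$ to the tangent plane of $f$ at $y_k$:

$$\ell_k(x)=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\Psi(x_k)+\langle g_k-\nabla f(y_k),x-x_k\rangle .$$

Thus $\ell_k$ is affine, has gradient $g_k$, and satisfies $\ell_k\le F$. Moving from $x_k$ to $\bar y_k$ raises $\ell_k$ by $\frac{L_k}{2}\|x_k-y_k\|^2$, so $\ell_k(\bar y_k)=U_k(x_k)+\Psi(x_k)$. The line search test therefore says exactly that

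$$F(x_k)\le\ell_k(\bar y_k). \tag{9}$$

Now take any $u$ with $F(u)<\infty$. Using (9), then (8), then $\ell_k\le F$, we obtain

$$T_kF(x_k)\le T_{k-1}\ell_k(x_{k-1})+t_k\ell_k(\bar z_k)\le T_{k-1}F(x_{k-1})+t_kF(u)+\langle t_kg_k,\bar z_k-u\rangle. \tag{10}$$

Since $t_kg_k=z_{k-1}-z_k$, the last term is the difference of squares $\frac12\|z_{k-1}-u\|^2-\frac12\|z_k-u\|^2$. Summing (10) over the first $k$ iterations yields

$$T_k\big(F(x_k)-F(u)\big)\le\tfrac12\|x_0-u\|^2-\tfrac12\|z_k-u\|^2. \tag{11}$$

The choice $u=x^*$ proves (2).

It remains to bound $T_k$ from below. By (4), $T_k\ge t_k\ge1/L_k$ and

$$\sqrt{T_k}-\sqrt{T_{k-1}}\ge\frac{t_k}{2\sqrt{T_k}}=\frac1{2\sqrt{L_k}}. \tag{12}$$

Let $m\ge0$ be the least integer with $\gamma_d^{m+1}L_0\le\gamma_uL_f$. By (7), $L_k\le\gamma_uL_f$ for all $k>m$. Starting from $T_{m+1}\ge1/(\gamma_uL_f)$ and summing (12), we find $T_k\ge(k-m+1)^2/(4\gamma_uL_f)$ for these $k$. Substitution in (2) gives

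$$F(x_k)-F^*\le\frac{2\gamma_uL_f}{(k-m+1)^2}\|x_0-x^*\|^2,\qquad k>m. \tag{13}$$

When $\gamma_dL_0\le\gamma_uL_f$, we have $m=0$ and (13) is (3). This completes the proof. ∎

Some restriction on $L_0$ is necessary in (3). Take $f(x)=x^2/2$ on $\mathbb R$, $\Psi=0$, $x_0=1$, $\gamma_u=2$, $\gamma_d=0.9$ and $L_0=100$. Then $L_1=90$, $L_2=81$, $y_2=z_1=x_1=89/90$ and $x_2=712/729$. Hence $F(x_2)-F^*>0.47$, whereas (3) would give at most $4/9$. By (13), the delay caused by such an overestimate is only logarithmic in $L_0/L_f$.

The further statements of [1] about its analysis also follow from (10):

- **Monotonicity.** With $u=x^*$, (10) says that $\Delta_k=T_k(F(x_k)-F^*)+\frac12\|z_k-x^*\|^2$ does not increase.
- **Relaxed weights.** Suppose only that $L_kt_k^2\le T_k=T_{k-1}+t_k$. The right side of (8) then gains a term $-cg_k$ with $c\ge0$. This can only lower $\ell_k$, so (10) and (11) remain valid.
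- **Original FISTA.** With its weights $s_k^2=s_{k-1}^2+s_k$, $s_0=0$, one iteration obeys our update rules with $t_k=s_k/L_k$, $T_k=s_k^2/L_k$, and $s_{k-1}^2/L_k$ in place of $T_{k-1}$. This last number is at most $T_{k-1}$, because FISTA never lowers $L_k$. As $F(x_{k-1})\ge F^*$, again $\Delta_k\le\Delta_{k-1}$.

¹ For $\Psi(x)<\infty$ and $0<s<1$, minimality of $x_k$ and convexity of $\Psi$ give $0\le U_k(x_k+s(x-x_k))-U_k(x_k)+s(\Psi(x)-\Psi(x_k))$. Divide by $s$ and let $s\to0$.

## 4. COMPARATIVE ANALYSIS

Both earlier routes and ours use the optimality condition for (6), the tangent inequality for $f$, the test, a telescoping sum, and a lower bound on $T_k$. Table 1 lists the remaining work when each proof is written from first principles. Together, (9) and $\ell_k\le F$ imply the descent inequality [2, Lemma 2.3]. We prove these two facts directly and never need to combine them into that form.

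**Table 1.** Work required beyond the common steps

| | Two-point route [1, 2] | Auxiliary point route [4–6] | Midpoint route |
|---|---|---|---|
| Descent inequality with quadratic terms | derived, used twice | derived, used once | replaced by (9) |
| Jensen's inequality for $F$ | no | yes | no |
| Squared norms rescaled using (4) | one | two | none |
| Quadratic identities | two (in the lemma, then completing the square) | one (three-point identity) | one (difference of squares) |

The gain over the auxiliary point route is modest, since that proof is already short. Simplicity can also be measured as in [13], by counting the inequalities and residual squares in a performance estimation certificate [14]. By that measure, our proof ties with [1] and does not improve on it. We now show that no improvement is possible when the available inequalities are the tests, the minorant inequalities at the iterates and at $x^*$, and the optimality of $x^*$.

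Fix $K\ge1$, $n\ge K$ and $L_1,\dots,L_K>0$, which determine the weights through (4). Treat the vectors $x_0,x^*,g_1,\dots,g_K$ and the scalars $c_1,\dots,c_K,F_0,\dots,F_K,F_*$ as free variables. Define the other points by (5) and the two steps along $-g_k$. Put $\ell_k=c_k+\langle g_k,\cdot\rangle$ and $x_*=x^*$. The available inequalities assert that the following quantities are non-negative:

$$A_k=\ell_k(\bar y_k)-F_k,\qquad B_{k,j}=F_j-\ell_k(x_j),\qquad C_i=F_i-F_*,$$

where $1\le k\le K$, $j\in\{0,\dots,K,*\}$ and $0\le i\le K$. A *certificate* for (2) is an identity that writes

$$G=\tfrac12\|x_0-x^*\|^2-T_K(F_K-F_*)$$

as a combination of these quantities with constant non-negative coefficients, plus a polynomial $R$ that is non-negative everywhere. Section 3 provides the certificate

$$G=\sum_{k=1}^K\big(T_kA_k+T_{k-1}B_{k,k-1}+t_kB_{k,*}\big)+\tfrac12\|z_K-x^*\|^2. \tag{14}$$

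*We claim that (14) is the only certificate.* To prove this, we choose values of the variables at which precisely the inequalities used in (14) are tight. Let

$$a_1=1,\qquad a_{k+1}=a_k\,\frac{T_{k-1}+T_k}{2T_k}.$$

Then $a_k$ is positive and strictly decreasing, while $a_kT_{k-1}$ is strictly increasing. Choose orthogonal vectors $g_k$ with $t_k\|g_k\|^2=a_k$, and set

$$x_0=\sum_{k=1}^Kt_kg_k,\qquad x^*=0,\qquad c_k=F_*=0,\qquad F_0=2,\qquad F_k=a_{k+1}\quad(k\ge1).$$

Here $z_j=\sum_{i>j}t_ig_i$, so $\ell_k(z_j)$ equals $a_k$ for $j<k$ and $0$ otherwise. Subtracting $t_j^2g_j$ from (5) at index $j$ gives $T_jx_j=T_{j-1}x_{j-1}+t_jz_j$. Therefore

$$\ell_k(x_j)=a_k\quad(j<k),\qquad \ell_k(x_j)=\frac{a_kT_{k-1}}{T_j}\quad(j\ge k).$$

It follows that $\ell_k(y_k)=a_k$ and $\ell_k(\bar y_k)=a_{k+1}$. Hence $A_k$ and $B_{k,*}$ vanish for all $k$, and $B_{k,k-1}$ vanishes for $k\ge2$. Since also $z_K=x^*$, identity (14) gives $G=0$.

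Every other quantity is strictly positive. For $B_{k,0}$ and $C_i$ this is immediate. For $B_{k,j}$ with $1\le j<k-1$ it follows from $a_{j+1}>a_k$, and for $j\ge k$ from $a_{j+1}T_j>a_kT_{k-1}$.

Now evaluate an arbitrary certificate at these values. As $G=0$, each strictly positive quantity must have coefficient zero, and $R$ must vanish. Let $\alpha_k,\beta_k,\tau_k$ be the coefficients of $A_k,B_{k,k-1},B_{k,*}$, so that $\beta_1=0$. Because $R$ attains its minimum here, its derivatives with respect to $x^*$, $c_k$ and $F_{k-1}$ are zero. These conditions read

$$\sum_{k=1}^K\tau_kg_k=x_0-x^*=\sum_{k=1}^Kt_kg_k,\qquad \alpha_k=\beta_k+\tau_k,\qquad \beta_k=\alpha_{k-1}\quad(k\ge2).$$

The $g_k$ are linearly independent, so $\tau_k=t_k$. Then $\alpha_k=T_k$ and $\beta_k=T_{k-1}$, which also determines $R$ and proves the claim. ∎

This uniqueness statement concerns (2) and the listed inequalities only. It does not cover arguments that sample other points or use $L_f$ directly.

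## 5. CONCLUSION

For the convex composite problem (1), the line search test of robust FISTA is a statement about an affine minorant at the midpoint of the step. This reduces the proof of (2) to the single chain (10) and a sum. The closed-form rate of [1] follows when $\gamma_dL_0\le\gamma_uL_f$, and holds with a logarithmic delay otherwise. The simplification lies in the derivation: within the class of Section 4, the weighted sum of inequalities behind (2) is unique.
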